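# A SHORT PROOF OF THE JAIMOUKHA–KASENALLY THEOREM ON MINIMUM RESIDUAL SOLUTIONS OF LYAPUNOV EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaimoukha and Kasenally [*SIAM J. Numer. Anal.*, 31 (1994), pp. 227–251] characterised the Krylov approximation to $AP+PA'+BB'=0$ of least residual norm by a low-dimensional linear matrix equation, and expressed that norm through a trace. This paper proves their theorem under their hypothesis that no two eigenvalues of the projected matrix sum to zero. The proof rests on one identity for the inner product of two residuals. It uses no Kronecker products, differentiation, or least squares theory, and it includes existence, uniqueness, and symmetry. The same identity gives their error formula for the Arnoldi method. When, in addition, the Arnoldi process does not break down, their construction of GMRES pairs is reduced to one scalar recurrence.

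**Key words.** Lyapunov matrix equation, Krylov subspace methods, Arnoldi, GMRES, residual norm

**AMS subject classifications.** 65F45, 65F10, 15A24

## 1. Introduction

This paper concerns low-rank approximations to the solution of the Lyapunov equation

$$AP+PA'+BB'=0,\qquad A,P\in\mathbb R^{N\times N},\quad B\in\mathbb R^{N\times p}.\tag{1}$$

Such equations define the Gramians used in model reduction, where $N$ is often too large for $P$ to be stored. Saad [10] proposed approximations $V_mXV_m'$, in which $X$ is small and the columns of $V_m$ are an orthonormal basis of a Krylov space. Jaimoukha and Kasenally [5] analysed two choices of $X$ for block Krylov spaces. The *Arnoldi method* imposes a Galerkin condition on the residual. The *GMRES method*, modelled on [11], minimises its Frobenius norm. We take the GMRES result [5, Thm. 2.3] as the main theorem of that paper, and we also prove its companions [5, Thms. 2.1 and 3.3].

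The original proof writes the residual as a block matrix, converts the minimisation to a vector problem by Kronecker products, invokes the normal equations, and converts them back to a matrix equation. A second calculation, whose algebra is omitted, gives the minimum. Uniqueness is treated by another Kronecker argument [5, Lem. 3.1], and the Arnoldi formula has a proof of its own. Trace differentiation is suggested in [5, Rem. 2.3] as another way to reach the matrix equation.

The other treatments known to us also start from a least squares problem. Hu and Reichel [4] independently used a Kronecker formulation for Sylvester equations. Lin and Simoncini [6] studied several solvers for the reduced matrix problem; see the summary by Palitta and Simoncini [9, §5], who express the normal equations through the adjoint operator. Lund and Palitta [7, Prop. 3] obtain the vectorised form of the equation of [5] by expanding Kronecker products. Vectorisation is also used in the recent multiterm result [8, Prop. 3.1].

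The adjoint formulation is the closest to ours. It supplies an abstract optimality condition, after which one must still evaluate that condition in low-dimensional terms, find the minimum, and settle uniqueness and symmetry. We instead compute the inner product of two arbitrary residuals:

$$\langle R(Y),R(X)\rangle=\langle Y,F(X)\rangle+\operatorname{tr}\big(B_m'M(X)B_m\big).$$

Here $B_m=V_m'B$, while $M(X)=0$ is the Arnoldi equation and $F(X)=0$ is the GMRES equation. Each method annihilates one term on the right, and the other term is its error formula. Optimality, uniqueness, and solvability are then read off in one paragraph. The underlying geometry, that a least residual is orthogonal to all admissible corrections, is classical. Its Petrov–Galerkin form for (1) is already in [5, Cor. 2.4]. Our contribution is the shorter derivation.

Section 2 proves the identity and both theorems. Section 3 treats GMRES pairs, §4 carries the argument over to discrete-time Lyapunov and Riccati equations, and §5 concludes.

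## 2. Krylov subspace approximations

We write $Z'$ for the transpose of $Z$, and put $\langle Y,Z\rangle:=\operatorname{tr}(Y'Z)$ and $\|Z\|_F^2:=\langle Z,Z\rangle$. Cyclicity of the trace gives

$$\langle SYT',Z\rangle=\langle Y,S'ZT\rangle.\tag{2}$$

The block Arnoldi process builds mutually orthogonal blocks $Q_1,\dots,Q_{m+1}$, each with orthonormal columns. It starts from a QR factorisation of $B$, and its $j$th step is $AQ_j=\sum_{i\le j+1}Q_iA_{ij}$. Put

$$V:=V_m=[Q_1\ \cdots\ Q_m]\in\mathbb R^{N\times k},\qquad Q:=Q_{m+1},$$

$$H:=A_m=V'AV,\qquad G:=A_{m+1,m}E_m',$$

where $E_m$ is the last block column of the $k\times k$ identity matrix. Writing the $m$ steps side by side gives

$$AV=VH+QG,\qquad V'V=I,\quad Q'Q=I,\quad V'Q=0,\tag{3}$$

and $B=VB_m$. Nothing else about the process is used in this section. In particular, the blocks may shrink through loss of rank. If $Q$ is empty, the terms containing $G$ are zero.

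The spectral hypothesis of [5] is

$$\lambda_i(H)+\bar\lambda_j(H)\ne0\quad\text{for all } i,j.\tag{4}$$

By Sylvester's theorem [2, Thm. 4.4.6], it means that $X\mapsto HX+XH'$ and $X\mapsto H'X+XH$ are bijections of $\mathbb R^{k\times k}$. This is the only result quoted in the proofs of §§2 and 3.

Fix a symmetric $D\in\mathbb R^{k\times k}$, and for $X\in\mathbb R^{k\times k}$ define

$$\begin{aligned}
R(X)&:=AVXV'+VXV'A'+VDV',\\
M(X)&:=HX+XH'+D,\\
F(X)&:=H'M(X)+M(X)H+G'GX+XG'G.
\end{aligned}$$

All three maps commute with transposition. For $D=B_mB_m'$, the matrix $R(X)$ is the residual of $VXV'$ in (1), and $M(X)=0$ and $F(X)=0$ are equations (23) and (36) of [5].

**LEMMA 2.1.** *If* (3) *holds, then for all $X,Y\in\mathbb R^{k\times k}$ we have $V'R(X)V=M(X)$ and*

$$\langle R(Y),R(X)\rangle=\langle Y,F(X)\rangle+\langle D,M(X)\rangle.\tag{5}$$

*Proof.* Write $R=R(X)$ and $M=M(X)$. By (3),

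$$RV=AVX+VXH'+VD=VM+QGX.$$

Multiplying on the left by $V'$ and by $V'A'=H'V'+G'Q'$ gives

$$V'RV=M,\qquad V'A'RV=H'M+G'GX.$$

The second equation, applied to $X'$ and transposed, reads $V'RAV=MH+XG'G$. Now (2) yields

$$\langle R(Y),R\rangle=\langle Y,\,V'A'RV+V'RAV\rangle+\langle D,V'RV\rangle=\langle Y,F(X)\rangle+\langle D,M\rangle.\qquad\square$$

### 2.1. The Arnoldi approximation

**PROBLEM 2.1.** Determine a symmetric $X$ for which $V'R(X)V=0$.

The solution is [5, Thm. 2.1]. It is the case in which the last term of (5) vanishes.

**THEOREM 2.2.** *Assume* (3). *A symmetric $X$ solves Problem* 2.1 *if and only if $M(X)=0$, and then*

$$\|R(X)\|_F=\sqrt2\,\|GX\|_F.\tag{6}$$

*Under* (4) *there is exactly one such matrix, denoted $X^A$.*

*Proof.* The equivalence is the first assertion of Lemma 2.1. If $M(X)=0$, then (5) with $Y=X$ gives $\|R(X)\|_F^2=\langle X,G'GX+XG'G\rangle=2\|GX\|_F^2$. Under (4), the equation $M(X)=0$ has exactly one solution, which is symmetric because its transpose is also a solution. □

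### 2.2. The minimum residual approximation (GMRES)

**PROBLEM 2.2.** Determine a symmetric $X$ for which $\|R(X)\|_F$ is least.

The solution is the main theorem, [5, Thm. 2.3]. It is the case in which the first term on the right of (5) vanishes.

**THEOREM 2.3.** *Assume* (3) *and* (4). *For every symmetric $D$, the equation $F(X)=0$, that is,*

$$H'(HX+XH'+D)+(HX+XH'+D)H+G'GX+XG'G=0,\tag{7}$$

*has exactly one solution $X^{GM}\in\mathbb R^{k\times k}$. This solution is symmetric, it is the only minimiser of $\|R(X)\|_F$ over $\mathbb R^{k\times k}$, and $\|R(X^{GM})\|_F^2=\langle D,M(X^{GM})\rangle$. In particular, it solves Problem* 2.2, *and for $D=B_mB_m'$*

$$\|R(X^{GM})\|_F=\sqrt{\operatorname{tr}\big(B_m'(A_mX^{GM}+X^{GM}A_m'+B_mB_m')B_m\big)}.\tag{8}$$

*Proof.* Suppose that $F(X)=0$, and put $\tau:=\langle D,M(X)\rangle$. By (5), $\langle R(Y),R(X)\rangle=\tau$ for every $Y$, including $Y=X$. Expanding $\|R(Y)-R(X)\|_F^2$ therefore gives

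$$\|R(Y)\|_F^2=\tau+\|R(Y)-R(X)\|_F^2.\tag{9}$$

Thus $X$ is a minimiser and the minimum is $\sqrt\tau$. Any minimiser $Y$ has $R(Y)=R(X)$, so $M(Y)=M(X)$ by Lemma 2.1, and $Y=X$ by (4).

It follows that (7) has at most one solution. Taking $D=0$ shows that this square linear system has a trivial kernel, so it is solvable for every $D$. The solution is symmetric because its transpose is also a solution. □

*Remark* 2.1. The proof of Lemma 2.1 shows that $F(X)=V'(A'R(X)+R(X)A)V$. The Petrov–Galerkin characterisation [5, Cor. 2.4] therefore needs no further calculation.

In [5, §6] it is asked whether the two solutions are simply related, as they are for linear systems [1]. The symmetry of the left side of (5) gives one relation, which puts the GMRES error in the same form as (6).

**COROLLARY 2.4.** *Under* (3) *and* (4),

$$\|R(X^{GM})\|_F^2=2\langle GX^{GM},GX^A\rangle.$$

*Proof.* Evaluate $\langle R(X^A),R(X^{GM})\rangle$ by (5). The choice $X=X^{GM}$, $Y=X^A$ gives the left side, and the choice $X=X^A$, $Y=X^{GM}$ gives the right side. □

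## 3. The GMRES equation and its pairs

The solver for (7) in [5, §3] adapts a method of Howland and Senez [3] and assembles the solution from special solutions with banded $D$. As in that section, we assume that no block loses rank and that the QR factors are upper triangular. Then $k=mp$, and $H=(h_{ij})$ satisfies

$$h_{ij}=0\quad(i>j+p),\qquad h_{j+p,j}\neq0\quad(1\le j\le k-p).\tag{10}$$

**DEFINITION 3.1** (see [5]). We call $(X,D)$ a *GMRES pair* if (7) holds and $D=(d_{ij})$ is symmetric with $d_{ij}=0$ for $|i-j|\ge p$.

Part (a) below contains [5, Thm. 3.3]. Part (b) recovers the construction in its proof. The idea of prescribing the last rows and first solving for $M$ is taken from [5], but one scalar recurrence replaces the block elimination [5, (63)–(71)].

**THEOREM 3.1.** *Assume* (3), (4), *and* (10), *and let $n:=\sum_{i=1}^p(mp+1-i)$.*

(a) *The GMRES pairs form a vector space of dimension $n$. In any basis $(X_1,D_1),\dots,(X_n,D_n)$, the $X_i$ are symmetric and linearly independent, and so are the $D_i$.*

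(b) *Every choice of the last $p$ rows and columns of a symmetric $X$ extends to exactly one GMRES pair.*

*Proof.* (a) The admissible matrices $D$ form a space of dimension $n$. By Theorem 2.3, each belongs to exactly one pair, and its $X$ is symmetric. Hence $(X,D)\mapsto D$ is a linear isomorphism. The map $(X,D)\mapsto X$ is injective, since $X=0$ reduces (7) to $H'D+DH=0$, which forces $D=0$.

(b) Since $G=A_{m+1,m}E_m'$, the prescribed entries determine $GX$ and $XG'$. Let $M=(\mu_{ij})$ be the unique, and hence symmetric, solution of

$$H'M+MH=-G'GX-XG'G.$$

Equation (7) is then equivalent to $D=M-HX-XH'$. This symmetric matrix has the required band structure exactly when its $(j+p,i)$ entry vanishes for $1\le i\le j\le k-p$. By (10), that condition reads

$$h_{j+p,j}\,x_{ji}=\mu_{j+p,i}-\sum_{l>j}h_{j+p,l}\,x_{li}-\sum_{l=1}^k h_{il}\,x_{j+p,l}.\tag{11}$$

The right side involves only rows of $X$ below row $j$. For $j=k-p,\dots,1$ in turn, (11) therefore determines $x_{ji}$ for $i\le j$, and symmetry supplies the rest of row $j$. Each condition is used exactly once, so the extension exists and is unique. □

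## 4. Other matrix equations

The extensions in [5, §4] follow from the same identity. We assume (3) throughout this section.

### 4.1. Discrete-time Lyapunov equations

For $APA'-P+BB'=0$, put $J:=G'G$ and redefine

$$\begin{aligned}
R(X)&:=AVXV'A'-VXV'+VDV',\\
M(X)&:=HXH'-X+D,\\
F(X)&:=H'M(X)H-M(X)+JXH'H+H'HXJ+JXJ.
\end{aligned}$$

For $D=B_mB_m'$, the equation $F(X)=0$ is [5, (80)]. The map $X\mapsto HXH'-X$ has eigenvalues $\lambda_i(H)\lambda_j(H)-1$ [2, Ch. 4], so the counterpart of (4) is

$$\lambda_i(H)\lambda_j(H)\ne1\quad\text{for all } i,j.\tag{12}$$

The condition $|\lambda_i\lambda_j^{-1}|\neq1$ printed in [5, Thms. 4.1 and 4.2] cannot hold for $i=j$, and we take (12) to be the intended one.

**THEOREM 4.1.** *With these definitions, and with* (12) *in place of* (4), *the following hold.*

(a) *Theorem* 2.2 *remains true with* (6) *replaced by $\|R(X)\|_F^2=2\|GXH'\|_F^2+\|GXG'\|_F^2$.*

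(b) *The equation $F(X)=0$ has exactly one solution. It is symmetric, it is the only minimiser of $\|R(X)\|_F$, and it satisfies $\|R(X)\|_F^2=\langle D,M(X)\rangle$.*

*Proof.* By (3), $V'AV=H$ and $V'A'AV=H'H+J$. Hence $V'R(X)V=M(X)$ and

$$V'A'R(X)AV=(H'H+J)X(H'H+J)+H'(D-X)H=F(X)+M(X).$$

Together with (2), these equations give (5). The proofs of Theorems 2.2 and 2.3 now apply. In part (a), $\|R(X)\|_F^2=\langle X,JXH'H+H'HXJ+JXJ\rangle$, which is the stated expression by (2) and the symmetry of $X$. □

### 4.2. Algebraic Riccati equations

Let $X$ be symmetric and $C_m:=CV$. The residual of $VXV'$ in $AP+PA'-PC'CP+BB'=0$ is the matrix $R(X)$ of §2 for

$$D=B_mB_m'-XC_m'C_mX.$$

The first assertion of Theorem 2.2 holds for every symmetric $D$ and needs no spectral hypothesis. The Galerkin condition is therefore equivalent to

$$HX+XH'-XC_m'C_mX+B_mB_m'=0,$$

and every symmetric solution has residual norm $\sqrt2\,\|GX\|_F$. These are the conclusions of [5, Thm. 4.3].

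## 5. Conclusions

The Arnoldi and GMRES theorems of Jaimoukha and Kasenally are the two cases of identity (5) in which one term vanishes. For GMRES, the identity gives the minimiser and the minimum together, and under the spectral condition (4) it also gives uniqueness and hence existence. Allowing an arbitrary symmetric $D$ adds nothing to the proof, and it turns the existence of GMRES pairs into a dimension count. All results are for exact arithmetic, and we make no claim about the numerical stability of recurrence (11).
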